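# Expectation-Based and Minimax-Based Tasks Obey the Same Maximum-Norm Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heger (1996) found that expectation-based and minimax-based Markov decision tasks satisfy the same tight bounds on the loss from imperfect value functions, and asked why they have so much in common. We prove that the agreement extends to every *law*. A law is a universally quantified statement about the maximum-norm distances, order relations and values at individual states of finitely many value functions and Q-functions formed with the dynamic programming operators. Fix a discount factor in $(0,1)$, and allow real costs and any number of states. Then a law holds for all finite expectation-based tasks iff it holds for all finite minimax-based tasks, iff it holds for every task whose backup operator is monotone and discounts constants. The same is true for every monotone one-step criterion that commutes with constants, ignores impossible successors and is continuous in the transition weights. Under linear hypotheses, tight bounds are the values of an explicit linear program. The language of laws is maximal: adding any pointwise operation other than a constant or a shift separates the two kinds of tasks. As an application, we determine the lookahead and evaluation depths for which naive modified policy iteration with lookahead converges for all discount factors and all ways of breaking ties.

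**Keywords:** Dynamic Programming, Performance Bounds, Minimax Criterion, Risk Measures, Policy Iteration

## 1. Introduction

An agent in a large Markov decision task usually has to act on an approximation $V$ of the optimal value function $V^*$. Let $\gamma$ be the discount factor and $\|\cdot\|$ the maximum norm. If the policy $\pi$ is greedy for $V$, then its value function $V^\pi$ satisfies

$$\|V^\pi-V^*\|\le \frac{2\gamma}{1-\gamma}\,\|V-V^*\|.$$

Bounds of this kind were proven for agents that minimize the expected return (Williams & Baird, 1993; Singh & Yee, 1994). Heger (1996) proved a series of them for agents that minimize the worst-case return, and every tight constant came out the same. He left it as an open problem to explain why the two kinds of tasks share so many properties.

Part of the explanation is classical. Both kinds of tasks have monotone operators that discount constants, so a proof that uses only these properties applies to both (Denardo, 1967). But expectation is also linear, and the worst case is linear with respect to maximum and addition. One would expect each structure to yield some bounds that fail for the other. We show that, for a large class of statements, this never happens. Two examples indicate what has to be proven. In both, $T^\pi$ is the dynamic programming operator of $\pi$.

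Heger's tight examples are finite deterministic tasks, which belong to both kinds. One might therefore guess that such tasks always supply the worst case. Consider, however, the statement

$$T^\pi V^\sigma=T^\sigma V^\pi\ \Longrightarrow\ V^\pi=V^\sigma. \tag{1}$$

For $\gamma=0.9$ it holds in every finite deterministic task. It fails in an expectation-based task, and it also fails in a minimax-based task (Section 4.1). So the two kinds can agree when no finite deterministic example accounts for it.

They do not agree on everything. Suppose that $\|T^\pi U-U\|\le\epsilon$ and $\|T^\pi W-W\|\le\epsilon$. In an expectation-based task the average $(U+W)/2$ satisfies the same bound. Now take a minimax-based task without costs or choices, in which the first state leads to one of two absorbing states. With $a=\epsilon/(1-\gamma)$, the functions $U=(\gamma a,a,-a)$ and $W=(\gamma a,-a,a)$ satisfy the hypothesis. The error of their average is $\gamma\epsilon/(1-\gamma)$.

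Our main result, Theorem 1, determines all configurations of distances that can occur among finitely many value functions and their images under the dynamic programming operators. They form a polyhedron, and this polyhedron is the same for expectation, for minimax, and for every other continuous one-step criterion. Hence a statement about these distances that is true for all finite expectation-based tasks, however it was proven, is true for all monotone discounted tasks. Conversely, a counterexample in any such task yields a finite expectation-based one. Theorem 5 shows that the second example is typical: every pointwise operation except constants and shifts destroys the agreement.

Abstract models of dynamic programming were developed by Denardo (1967), Littman and Szepesvári (1996), and Bertsekas (2022). Particular error bounds have been carried over to Markov games (Lagoudakis & Parr, 2002; Perolat et al., 2015) and to regularized tasks (Geist, Scherrer & Pietquin, 2019). Stachurski and Zhang (2026) transfer optimality properties between isomorphic dynamic programs. It is also known that monotone maps that commute with constants can be written as operators of games, in general with infinitely many actions (Kolokoltsov, 1992; Rubinov & Singer, 2001). We know of no earlier proof that the abstract assumptions imply *every* maximum-norm law of ordinary finite tasks.

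Several ideas come from other fields. Computing exact worst cases from interpolation conditions is the method of performance estimation in convex optimization (Drori & Teboulle, 2014; Taylor, Hendrickx & Glineur, 2017). Bravo and Cominetti (2018) construct worst-case nonexpansive maps from tables of distances, and Mardare, Panangaden and Plotkin (2016) prove completeness for reasoning about nonexpansive operations on metric spaces. The polytopes that we use are known to be convex in both the ordinary and the max-plus sense (Develin & Sturmfels, 2004; Joswig & Kulas, 2010).

Section 2 defines tasks, criteria and laws. Section 3 states the main result, Section 4 gives its limits, and Section 5 applies it to policy iteration with lookahead. The proofs are in the appendices.

## 2. Basic Definitions

Throughout, $0<\gamma<1$, and policies are stationary.

### 2.1. Tasks

A *task* has a nonempty set $S$ of states and a nonempty set $A(i)$ of actions for each $i\in S$. It is *finite* if all these sets are finite. A *value function* is a bounded real function of the state. A *Q-function* is a bounded real function of the state-action pair. When the two are compared, we regard a value function as a Q-function that does not depend on the action.

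A task also has a *backup operator* $H$, which maps value functions to Q-functions and satisfies two assumptions.

**Assumption 1** *If $U\le W$, then $HU\le HW$.*

**Assumption 2** *$H(U+r)=HU+\gamma r$ for every real number $r$.*

For a Q-function $Q$ and a policy $\pi$ we write

$$V_Q(i)=\inf_{a\in A(i)}Q(i,a),\qquad V_{Q,\pi}(i)=Q(i,\pi(i)).$$

The dynamic programming operators are $TU=V_{HU}$ and $T^\pi U=V_{HU,\pi}$. Both are $\gamma$-contractions, and their fixed points are $V^*$ and $V^\pi$. The corresponding operators on Q-functions are $Q\mapsto HV_Q$ and $Q\mapsto HV_{Q,\pi}$. A policy is *greedy* for $Q$ if $V_{Q,\pi}=V_Q$, and greedy for $U$ if $T^\pi U=TU$.

This definition covers discounted zero-sum Markov games, with the agent's mixed strategies as actions. It also covers robust tasks with rectangular uncertainty, regularized tasks, and tasks with nested risk measures.

### 2.2. Criteria

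A finite task is *expectation-based* if

$$HU(i,a)=c(i,a)+\gamma\sum_j p_j(i,a)\,U(j)$$

for real costs $c(i,a)$ and probability vectors $p(i,a)$. It is *minimax-based* if

$$HU(i,a)=\max_{j\in N(i,a)}\,[c(i,a,j)+\gamma U(j)]$$

for real costs $c(i,a,j)$ and nonempty sets $N(i,a)$ of successors.¹ It is *deterministic* if it has one of these forms with a single successor for each state-action pair.

A *criterion* $\rho$ assigns a real number $\rho(p,x)$ to every probability vector $p\in\mathbb R^n$ and every $x\in\mathbb R^n$, for all $n$. We require two properties:

* **(C1)** For every real $r$, if $x_j\le y_j+r$ for all $j$ with $p_j>0$, then $\rho(p,x)\le\rho(p,y)+r$.
* **(C2)** For fixed $x$, the number $\rho(p,x)$ is continuous in $p$.

A finite task is *$\rho$-based* if $HU(i,a)=c(i,a)+\rho(p(i,a),\gamma U)$.

Expectation is a criterion. So are conditional value at risk and the entropic risk $\beta^{-1}\log\sum_jp_je^{\beta x_j}$. The minimax-based tasks are exactly the tasks based on the criterion

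$$\rho(p,x)=\log\max_j\,p_je^{x_j}.$$

To see this, take $p_j(i,a)$ proportional to $e^{c(i,a,j)}$ on $N(i,a)$ and zero elsewhere. In this case the weights encode costs rather than transition probabilities.

### 2.3. Laws

We use variables for value functions, Q-functions, policies and states. *Terms* are defined recursively.

* The *value terms* are the zero function $0$, the value function variables, and the expressions $V_Q$ and $V_{Q,\pi}$, where $Q$ is a Q-term and $\pi$ is a policy variable.
* The *Q-terms* are the Q-function variables and the expressions $HU$, where $U$ is a value term.

A *vocabulary* consists of a finite set $I$ of state variables and a finite set $Z$ of terms that contains $0$ and is closed under subterms. Its *size* is $m=|Z|+|I|$. We write $X$ for the set of value terms in $Z$.

A *table* is a family of real numbers $d(s,t)$ for $s,t\in Z$, and $e_i(U)$ for $i\in I$, $U\in X$. It is *realized* in a task if the variables can be given values in that task such that

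$$d(s,t)=\sup\,(s-t),\qquad e_i(U)=U(i).$$

The supremum is over all state-action pairs and may be negative.

A *law* consists of a vocabulary and an arbitrary condition on its tables. It *holds* in a task if every table realized in that task satisfies the condition.

A table determines norms, because $\|s-t\|=\max\{d(s,t),d(t,s)\}$. It also determines the relations $s\le t+r$ and $s=t+r$, and hence exact and approximate greediness. A law refers to $V^*$ by means of a new variable $U$ and the hypothesis $U=TU$. The value functions of stationary and periodic policies are treated in the same way.

Thus (1) is a law, and so is every inequality in Theorems 13–22 and Corollaries 1–6 of (Heger, 1996). For any fixed number of iterations, so are the maximum-norm bounds for approximate value and policy iteration (Bertsekas & Tsitsiklis, 1996) and their versions with periodic policies (Scherrer & Lesner, 2012). A law cannot mention the number of states, weighted norms, or averages of value functions. A law about greedy policies refers to all ways of breaking ties.

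## 3. The Laws Common to All Criteria

### 3.1. Realizable Tables

For a policy variable $\pi$, let $Z_\pi$ consist of $X$ and of the Q-terms $Q$ with $V_{Q,\pi}\in Z$. For $t\in Z_\pi$, put $t_\pi=t$ if $t$ is a value term and $t_\pi=V_{t,\pi}$ otherwise.

We call a table *consistent* if it satisfies the following rules whenever the terms involved belong to $Z$. Here $U$ and $W$ are value terms.

* **(R1)** $d(s,s)=0$ and $d(s,u)\le d(s,t)+d(t,u)$.
* **(R2)** $d(HU,HW)\le\gamma\,d(U,W)$.
* **(R3)** $d(s_\pi,t_\pi)\le d(s,t)$ for $s,t\in Z_\pi$.
* **(R4)** $d(V_Q,Q)\le0$ and $d(U,V_Q)\le d(U,Q)$.
* **(R5)** $e_i(0)=0$ and $e_i(U)\le e_i(W)+d(U,W)$.

The main theorem says that no criterion imposes any further restriction.

**THEOREM 1** *Let $\rho$ be a criterion, and consider a table for a vocabulary of size $m$. The following are equivalent.*

*(a) The table is realized in some task, finite or infinite.*

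*(b) The table is consistent.*

*(c) The table is realized in a finite $\rho$-based task with at most $4^m$ states.*

*(d) The table is realized in a finite minimax-based task with at most $m$ states.*

The reason is geometric. As far as the vocabulary can tell, a state is the list of values that the terms in $X$ take there. This list lies in the polytope given by the inequalities $U-W\le d(U,W)$. By (C1), combining states with any criterion preserves each of these inequalities. It also preserves equality in any of them, so it respects every face of the polytope. By (C2) and Brouwer's theorem, the combinations of the vertices then fill the whole polytope. Thus every criterion can produce every backup that the rules permit, using only finitely many successors.

**COROLLARY 1** *For every law and every criterion $\rho$, the following are equivalent.*

*(a) The law holds in all finite expectation-based tasks.*

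*(b) The law holds in all finite minimax-based tasks.*

*(c) The law holds in all finite $\rho$-based tasks.*

*(d) The law holds in all tasks that satisfy Assumptions 1 and 2.*

*(e) Every consistent table satisfies the condition of the law.*

A law may therefore be proven with transition matrices or occupation measures and then used, with the same constants, for Markov games or risk-averse tasks on arbitrary state spaces.

### 3.2. Tight Bounds

Since the rules are linear, finding a tight bound is a linear programming problem. The usual objective is the loss $\|V^\pi-V^*\|=d(V^\pi,V^*)$.

**THEOREM 2** *Fix a criterion $\rho$, a vocabulary of size $m$, and a linear function $L$ of the table. Take finitely many non-strict linear inequalities on the table as hypotheses. Let $C$ be the supremum of $L$ over the tables that satisfy the hypotheses and are realized in finite $\rho$-based tasks, with $C=-\infty$ if there are none.*

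*(a) $C$ does not depend on $\rho$. It is the value of a linear program with $O(m^2)$ variables and $O(m^3)$ constraints besides the hypotheses. For rational $\gamma$ and rational data it can be computed in polynomial time.*

*(b) If $C$ is finite, it is attained, and the inequality $L\le C$ is a nonnegative linear combination of the hypotheses and the rules. Here an equation counts as two inequalities.*

*(c) Suppose that the hypotheses are satisfiable and that each has the form $d(s,t)\le\text{constant}$. Then one finite $\rho$-based task, with one assignment of the variables, simultaneously attains the worst case of every entry $d(s,t)$ that is bounded above.*

*(d) Suppose that $L$ and the hypotheses do not depend on $\gamma$. Then $(0,1)$ splits into finitely many points and open intervals, on each of which $C$ is $-\infty$, $+\infty$, or a rational function of $\gamma$.*

By part (b), the triangle inequality and the one-step estimates (R2)–(R5) suffice to prove every true bound of this form with its best constant.

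## 4. The Limits of the Agreement

### 4.1. The Size and Kind of Counterexamples

Theorem 1 uses linearly many states for the minimax criterion and exponentially many for expectation. The next theorem shows that this gap is real. In particular, Corollary 1 fails if the number of states is fixed.

**THEOREM 3** *For every even $n\ge2$ there is a law of size $4n+5$ that fails in a minimax-based task with at most $4n+5$ states, but holds in every expectation-based task with fewer than $\binom{n}{n/2}$ states.*

Finite deterministic tasks come arbitrarily close to every table, but they do not realize all of them.

**THEOREM 4** *(a) Every consistent table is a limit of tables realized in finite deterministic tasks.*

*(b) Suppose that $\gamma>1/2$ and that $1/\gamma$ is not an algebraic integer, as is the case for every rational $\gamma\in(1/2,1)$. Then the law (1) holds in all finite deterministic tasks. For every criterion $\rho$, it fails in some finite $\rho$-based task.*

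It follows that (C2) cannot be dropped from Theorem 1. The function that returns $x_j$ for the first $j$ with $p_j>0$ satisfies (C1), and the tasks based on it are exactly the deterministic ones.

### 4.2. Additional Operations

Learning algorithms combine value functions pointwise. Q-learning averages the old estimate with a new one, and Q-hat-learning takes their maximum (see Heger, 1996). We now ask which such operations can be added to the language.

Let $g:\mathbb R^k\to\mathbb R$ be an arbitrary function. A *$g$-law* is defined like a law, except that terms $g(t_1,\dots,t_k)$ are allowed. They are evaluated pointwise. Such a term is a value term if all its arguments are, and a Q-term otherwise. We call $g$ *max-affine* if

$$g(x)=\max\{c_0,\ c_1+x_1,\ \dots,\ c_k+x_k\}$$

with coefficients in $\mathbb R\cup\{-\infty\}$, at least one of them finite.

**THEOREM 5** *Let $g:\mathbb R^k\to\mathbb R$ be any function.*

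*(a) All $g$-laws that hold in all finite expectation-based tasks also hold in all finite minimax-based tasks iff $g$ is max-affine.*

*(b) The two classes of tasks satisfy the same $g$-laws iff $g$ is constant or has the form $g(x)=x_j+c$.*

So laws about the maximum used in Q-hat-learning can still be derived from the expectation-based theory. Laws about averaging cannot in general.

The restriction to universal statements is also necessary. Consider the statement that, whenever $HU\le H0$, there *exists* $W$ with $W\ge U$, $W\ge0$ and $HW\le H0$. In minimax-based tasks it holds with $W=\max\{U,0\}$. It fails for $U=(1,-1)$ in an expectation-based task with two states and uniform transitions.

## 5. Policy Iteration with Lookahead

A simple way to use tree search in learning is to choose a policy by looking $h$ steps ahead, and then to update the stored value function by following that policy for $\ell$ steps:

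$$T^{\pi_k}T^{h-1}V_k=T^hV_k,\qquad V_{k+1}=(T^{\pi_k})^\ell\,V_k. \tag{2}$$

For $h=1$ this is modified policy iteration, whose convergence is known (Puterman & Shin, 1978; Bertsekas, 2022). For $h>1$, Efroni et al. (2019) showed that a single iteration can increase the distance to $V^*$. They proposed a contracting alternative and left open whether (2) itself can fail to converge. We are not aware of an earlier answer.

**THEOREM 6** *Let $h$ and $\ell$ be positive integers.*

*(a) If $h=1$ or $\ell=1$, then every sequence satisfying (2) converges to $V^*$, in every task and for every $\gamma$.*

*(b) Let $h,\ell\ge2$ and $\gamma^\ell+\gamma^h/3\ge1$. For every criterion $\rho$, and in particular for expectation, some finite $\rho$-based task has a sequence satisfying (2) that alternates forever between two distinct value functions and two suboptimal policies.*

The condition in (b) holds for all $\gamma$ close to one. The sequence in (b) uses a suitable choice among the greedy policies. We construct it in a minimax-based task, where thresholds are easy to build, and Theorem 1 then supplies an ordinary Markov decision process with the same behavior.

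## 6. Conclusions

For universal maximum-norm statements that do not refer to the number of states, Heger's question has a complete answer. Expectation-based and minimax-based tasks satisfy exactly the same such statements, namely the consequences of Assumptions 1 and 2. The cause is that each criterion, like every continuous criterion, can generate a whole polytope of states from its vertices. The agreement ends as soon as any further pointwise operation, other than a constant or a shift, is admitted.

The results do not cover weighted norms, sample complexity, or bounds that depend on the number of states. Two problems remain open. Theorem 5 identifies the operations for which laws pass from expectation to minimax, but not those for which they pass in the opposite direction. Theorem 2 treats any fixed number of iterations of an algorithm, and we do not know whether the limit of these tight bounds is always computable.

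## Appendix A. Proofs of the Results from Section 3

For the four lemmas, fix a consistent table. A *potential* on $D\subseteq Z$ is a function $f:D\to\mathbb R$ with $f(s)-f(t)\le d(s,t)$ for all $s,t\in D$. The first lemma is the extension formula of McShane (1934).

**LEMMA 1** *If $f$ is a potential on a nonempty set $D$, then*
$$\bar f(t)=\max_{s\in D}\,[f(s)-d(s,t)]$$
*is a potential on $Z$ that agrees with $f$ on $D$.*

**Proof:** For $t\in D$, every term of the maximum is at most $f(t)$, and $s=t$ gives $f(t)$. If $s$ attains the maximum for some $t\in Z$, then (R1) gives $\bar f(u)\ge f(s)-d(s,u)\ge\bar f(t)-d(t,u)$. ■

For $s\in Z$ define $\chi_s(t)=d(s,0)-d(s,t)$. By (R1), $\chi_s$ is a potential on $Z$, and

$$\chi_s(0)=0,\qquad \chi_s(s)-\chi_s(t)=d(s,t). \tag{A.1}$$

Let $P$ be the set of potentials $\varphi$ on $X$ with $\varphi(0)=0$. It contains the restrictions of the $\chi_s$ and, by (R5), the $e_i$. Since $-d(0,U)\le\varphi(U)\le d(U,0)$, it is a nonempty compact polytope. The next lemma is a standard consequence of Brouwer's theorem.

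**LEMMA 2** *A continuous map $G:P\to P$ that maps every face into itself is surjective.*

**Proof:** Fix $y\in P$. Map $x\in P$ to the Euclidean projection of $x+y-G(x)$ onto $P$. By Brouwer's theorem this map has a fixed point $x$. Put $v=y-G(x)$. The projection property says that $x$ maximizes $\langle v,\cdot\rangle$ over $P$. The maximizers form a face, so $G(x)$ is also a maximizer. Hence $\langle v,v\rangle=\langle v,y\rangle-\langle v,G(x)\rangle\le0$, and $G(x)=y$. ■

For a finite set $S\subseteq P$ and $U\in X$, define $\hat U\in\mathbb R^S$ by $\hat U(\varphi)=\varphi(U)$.

**LEMMA 3** *Let $\rho$ be a criterion, and let the finite set $S\subseteq P$ contain all vertices of $P$. For every $\varphi\in P$ there is a probability vector $p$ on $S$ such that*
$$\rho(p,\gamma\hat U)-\rho(p,0)=\gamma\,\varphi(U)\quad\text{for all }U\in X.$$

**Proof:** Define $F(p)\in\mathbb R^X$ by $F(p)(U)=[\rho(p,\gamma\hat U)-\rho(p,0)]/\gamma$. This map is continuous by (C2), and $F(p)(0)=0$. On all of $S$ we have $\hat U\le\hat W+d(U,W)$, so (C1) gives

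$$F(p)(U)-F(p)(W)\le d(U,W). \tag{A.2}$$

Thus $F(p)\in P$. If $\hat U=\hat W+d(U,W)$ on the support of $p$, then (C1) applied in the other direction shows that (A.2) is an equality.

Triangulate $P$ without new vertices, and let $\beta(\varphi)$ be the barycentric coordinates of $\varphi$ in this triangulation. Then $\beta(\varphi)$ is a probability vector on $S$ with mean $\varphi$, and it depends continuously on $\varphi$. If $\varphi$ satisfies a defining inequality of $P$ with equality, then so does every point in the support of $\beta(\varphi)$, and therefore so does $F(\beta(\varphi))$. Every face is defined by such equalities. By Lemma 2, $F\circ\beta$ is surjective. ■

The following bound is known (Develin & Sturmfels, 2004; Joswig & Kulas, 2010). We include a proof by degree sequences, an idea used by Postnikov (2009).

**LEMMA 4** *With $n=|X|$, the polytope $P$ has at most $\binom{2n-2}{n-1}$ vertices.*

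**Proof:** For a vertex $\varphi$, form a bipartite graph on a left and a right copy of $X$. Join the left $U$ to the right $W$ if $\varphi(U)-\varphi(W)=d(U,W)$. The two copies of each term are joined. The graph is connected, since otherwise $\varphi$ could be shifted slightly in both directions on a component that does not contain $0$. Choose a spanning tree and record its left degrees. These are $n$ positive integers with sum $2n-1$, and there are $\binom{2n-2}{n-1}$ such sequences.

Suppose that two vertices $\varphi\ne\varphi'$ give the same sequence. The function $\delta=\varphi-\varphi'$ is not constant, so the set $R$ on which it is maximal is a nonempty proper subset of $X$.

An edge $(U,W)$ for $\varphi'$ satisfies $\delta(U)\le\delta(W)$. So tree edges for $\varphi'$ with left end in $R$ have their right end in $R$, and the left degrees in $R$ sum to at most $2|R|-1$. An edge for $\varphi$ satisfies $\delta(U)\ge\delta(W)$. In the same way, the left degrees outside $R$ sum to at most $2(n-|R|)-1$. The total is at most $2n-2$, a contradiction. ■

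**Proof of Theorem 1:** Each of (c) and (d) implies (a).

Assume (a). Rules (R1), (R3) and (R5) are properties of suprema. Rule (R2) follows by applying Assumptions 1 and 2 to $U\le W+d(U,W)$. Rule (R4) holds because $V_Q\le Q$, and because $U-r\le Q$ implies $U-r\le V_Q$. This proves (b).

Now assume (b). Let $S_0\subseteq P$ consist of the $e_i$ and the restrictions of the $\chi_s$ to $X$, so that $|S_0|\le m$. The state set will be a finite set $S$ with $S_0\subseteq S\subseteq P$. The first two steps work for any such set.

*Step 1: actions.* Each action at a state $\varphi$ is a potential on $Z$ that extends $\varphi$. We include the following actions:

* the extension $\bar\varphi$ from Lemma 1;
* every $\chi_s$ whose restriction to $X$ is $\varphi$;
* for each policy variable $\pi$, an action $\hat\pi(\varphi)$, obtained by applying Lemma 1 to the function $t\mapsto\varphi(t_\pi)$ on $Z_\pi$.

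The last function extends $\varphi$, and it is a potential by (R3).

For $t\in Z$ define $\hat t(\varphi,\psi)=\psi(t)$, where $\psi$ is an action at $\varphi$. For value terms this agrees with the earlier definition, and $\hat 0=0$. All actions are potentials, and every $\chi_s$ occurs as an action. By (A.1),

$$\max\,(\hat s-\hat t)=d(s,t),\qquad \hat U(e_i)=e_i(U). \tag{A.3}$$

If $V_{Q,\pi}\in Z$, then by construction

$$\hat Q(\varphi,\hat\pi(\varphi))=\varphi(V_{Q,\pi}). \tag{A.4}$$

If $V_Q\in Z$, the first part of (R4) gives $\psi(Q)\ge\psi(V_Q)=\varphi(V_Q)$ for every action $\psi$ at $\varphi$. The second part gives

$$\bar\varphi(Q)=\max_{U\in X}[\varphi(U)-d(U,Q)]\le\max_{U\in X}[\varphi(U)-d(U,V_Q)]=\varphi(V_Q).$$

Hence

$$\min_\psi\hat Q(\varphi,\psi)=\varphi(V_Q). \tag{A.5}$$

*Step 2: what the transitions must achieve.* Fix an action $\psi$, and let $D=\{U\in X:HU\in Z\}$. By (R2), $U\mapsto\psi(HU)/\gamma$ is a potential on $D$. Extend it by Lemma 1, restrict it to $X$, and subtract its value at $0$. This yields a point $\varphi_\psi\in P$ and a number $b_\psi$ with

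$$\psi(HU)=b_\psi+\gamma\,\varphi_\psi(U)\quad\text{for all }U\in D.$$

If $D$ is empty, choose $\varphi_\psi\in P$ and $b_\psi$ arbitrarily. It now suffices to define a backup operator $\hat H$ such that

$$\hat H\hat U(\varphi,\psi)=b_\psi+\gamma\,\varphi_\psi(U)\quad\text{for all }U\in X. \tag{A.6}$$

Indeed, give each function variable $t$ the value $\hat t$, each policy variable $\pi$ the value $\hat\pi$, and each state variable $i$ the value $e_i$. By (A.4)–(A.6) and induction on terms, every $t\in Z$ evaluates to $\hat t$. By (A.3), the table is realized.

*Step 3: $\rho$-based transitions.* Let $S$ consist of $S_0$ and the vertices of $P$. By Lemma 4, $|S|\le m+4^{m-1}\le4^m$. For the pair $(\varphi,\psi)$, take the vector $p$ that Lemma 3 provides for $\varphi_\psi$, and the cost $b_\psi-\rho(p,0)$. Then (A.6) holds, which proves (c).

*Step 4: minimax-based transitions.* Let $S=S_0$. By Lemma 1,

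$$\varphi_\psi(U)=\max_{W\in X}\,[\varphi_\psi(W)-d(W,0)+\chi_W(U)].$$

For each $W\in X$, make the restriction of $\chi_W$ a successor of $(\varphi,\psi)$, with cost $b_\psi+\gamma[\varphi_\psi(W)-d(W,0)]$. If several $W$ give the same successor, keep the largest cost. Then (A.6) holds, which proves (d). ■

**Proof of Corollary 1:** By Theorem 1, each of the four classes of tasks realizes exactly the consistent tables. ■

**Proof of Theorem 2:** By Theorem 1, $C$ is the supremum of $L$ subject to the hypotheses and (R1)–(R5). At most $m$ policy variables occur, so there are $O(m^3)$ instances of the rules. This gives (a). A linear program with a finite value has optimal primal and dual solutions. Theorem 1 realizes the first, and the second supplies the multipliers in (b).

In (c), every constraint either fixes an entry at zero or bounds one entry from above by a nondecreasing function of the entries. The entrywise maximum of finitely many feasible tables is therefore feasible. Choose an optimal table for each entry that is bounded above, take their maximum, and apply Theorem 1.

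For (d), write the program in standard form with a slack variable for every inequality, so that its matrix has full row rank for all $\gamma$. For each of the finitely many choices of basis columns, the determinant is a polynomial in $\gamma$. Where it is nonzero, the basic solution and the reduced costs are rational functions of $\gamma$. Split $(0,1)$ so that all these functions have constant sign on each part. On each part, the set of feasible bases is constant, and so is the set of feasible bases whose reduced costs certify optimality. If the first set is empty, then $C=-\infty$. If only the second is empty, then $C=+\infty$. Otherwise $C$ is the objective value of a fixed basis. ■

## Appendix B. Proofs of the Results from Sections 4 and 5

**Proof of Theorem 3:** Use value function variables $U_1,\dots,U_n$, policy variables $\pi,\sigma$, and a state variable $i$. Let $\tau_\pi$ be the cyclic shift of $\{1,\dots,n\}$, and let $\tau_\sigma$ exchange $1$ and $2$. Consider the following conditions, for all $k$ and for $\mu\in\{\pi,\sigma\}$:

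$$0\le U_k\le1,\qquad T^\mu0=0,\qquad U_k-(1-\gamma)\le T^\mu U_{\tau_\mu(k)}\le U_k,$$

$$U_k(i)=1\ \text{ for }k\le n/2,\qquad U_k(i)=0\ \text{ for }k>n/2.$$

They use $4(n+1)$ terms and one state variable. The law states that they are not all true.

Take the deterministic task without costs whose states are the vectors in $\{0,1\}^n$, and in which action $\mu$ moves coordinate $k$ to position $\tau_\mu(k)$. Let $U_k$ be the $k$-th coordinate. Then $T^\mu U_{\tau_\mu(k)}=\gamma U_k$, and all conditions hold for a suitable $i$. By Theorem 1, the law fails in a minimax-based task with at most $4n+5$ states.

Now suppose that the conditions hold in an expectation-based task. Since $T^\mu0=0$, the number $T^\mu U(j)$ is $\gamma$ times the mean of $U$ over the successors of $j$ under $\mu$. Let $j$ be a state at which $(U_1,\dots,U_n)$ is a vector of zeros and ones. If $U_k(j)=1$, then the mean of $U_{\tau_\mu(k)}$ is at least one, so this function equals one at every successor. If $U_k(j)=0$, it equals zero at every successor. Hence the permuted vector also occurs at some state. The two permutations generate all permutations, so all $\binom n{n/2}$ vectors with $n/2$ ones occur. ■

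**Proof of Theorem 4:** (a) Let $\eta>0$. In the proof of Theorem 1, choose $S\supseteq S_0$ so that every point of $P$ is within $\eta$ of $S$ in the maximum norm. Give $(\varphi,\psi)$ the cost $b_\psi$ and a single successor within $\eta$ of $\varphi_\psi$. Then (A.3)–(A.5) hold exactly, and (A.6) holds up to $\eta$. All operations are nonexpansive, so each term $t$ evaluates to within $m\eta$ of $\hat t$. The realized table is within $2m\eta$ of the given one.

(b) In an expectation-based task, let $P_\pi$ and $P_\sigma$ be the transition matrices of the two policies, and put $x=V^\sigma-V^\pi$. Then

$$T^\pi V^\sigma-V^\pi=\gamma P_\pi x,\qquad V^\sigma-T^\sigma V^\pi=\gamma P_\sigma x.$$

So the hypothesis of (1) says that $x=\gamma(P_\pi+P_\sigma)x$. In a finite deterministic task, $P_\pi+P_\sigma$ is an integer matrix. Its eigenvalues are algebraic integers, and therefore $x=0$.

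For a counterexample, take two states and two actions. Each action keeps the state with probability $1/2+1/(4\gamma)$ and changes it otherwise. The first action is free, and the second costs $1/2$ in state 1 and $-1/2$ in state 2. Let $\pi$ always use the first action and $\sigma$ the second. Then $V^\pi=(0,0)$, $V^\sigma=(1,-1)$, and $T^\pi V^\sigma=T^\sigma V^\pi=(1/2,-1/2)$. Corollary 1 gives a counterexample for every criterion. ■

**Proof of Theorem 5:** *Necessity in (a).* For each argument position $l$, consider the $g$-law

$$U\le W\ \text{ and }\ HU=HW\ \Longrightarrow\ Hg(\dots,U,\dots)=Hg(\dots,W,\dots). \tag{B.1}$$

Here $U$ and $W$ stand in position $l$, and the other arguments are the same value function variables on both sides. In an expectation-based task, the hypothesis forces $U=W$ at every successor of positive probability. So (B.1) holds there. Assume that it also holds in all finite minimax-based tasks.

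Let $x,x'\in\mathbb R^k$ differ only in position $l$, with $x_l<x'_l$ and $g(x)\ne g(x')$. Let $z\in\mathbb R^k$ be arbitrary, and put $r=z_l-x'_l$. Take two states, each with a single action whose backup is $\gamma\max\{V(1),V(2)+r\}$. Let the arguments of $g$ be $z$ at state 1. At state 2, let them be $x$ on the left side of (B.1) and $x'$ on the right side. Then $U\le W$ and $HU=HW=\gamma z_l$, so

$$\max\{g(z),g(x)+r\}=\max\{g(z),g(x')+r\}.$$

Since $g(x)\ne g(x')$, this implies

$$g(z)-z_l\ \ge\ \max\{g(x),g(x')\}-x'_l\quad\text{for all }z. \tag{B.2}$$

For every position define $c_l=\inf_z[g(z)-z_l]$, and put $c_0=\inf g$. These numbers may be $-\infty$. Taking $z=x'$ in (B.2) gives $g(x)<g(x')$. Taking the infimum over $z$ then gives $g(x')=c_l+x'_l$. We have shown two facts. First, $g$ is nondecreasing in each argument. Second, lowering coordinate $l$ of a point $x'$ can change $g$ only if $g(x')=c_l+x'_l$.

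By definition, $g(x)\ge\max\{c_0,c_1+x_1,\dots,c_k+x_k\}$ for all $x$. Suppose that $g(x)>c_l+x_l$ for all $l\ge1$. Lowering one coordinate leaves $g$ unchanged and preserves these strict inequalities. Hence $g(y)=g(x)$ for all $y\le x$. For any $z$ we obtain $g(z)\ge g(\min\{z,x\})=g(x)$, so $g(x)=c_0$. Thus $g$ is max-affine.

*Sufficiency in (a).* Let $g$ be max-affine, and let a table, now with $g$-terms, be realized in a finite minimax-based task with state set $S$. We realize it in a finite expectation-based task.

A *weight* is a vector $w\in[-\infty,0]^S$ with maximum $0$. Put $[w,U]=\max_j(w_j+U(j))$. Since $g$ is max-affine,

$$[w,g(U_1,\dots,U_k)]=g([w,U_1],\dots,[w,U_k]). \tag{B.3}$$

Let $K$ be the set of all vectors $([w,U])_{U\in X}$. Choose $R>\max U-\min U$ for all $U\in X$. Raising the entries of $w$ that are below $-R$ to $-R$ does not change its vector. So $K$ is the image of finitely many faces of the cube $[-R,0]^S$ under a continuous piecewise affine map with finitely many pieces. It is therefore a finite union of polytopes, and it lies in the convex hull of finitely many of its own points.

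As new states, take weights that represent these points, together with the weights $\delta_j$ that are $0$ at $j$ and $-\infty$ elsewhere. The actions at each new state are all policies $\sigma$ of the old task. Define

$$\hat t(w,\sigma)=[w,V_{t,\sigma}],\qquad\hat\pi(w)=\pi,\qquad \hat\imath=\delta_i,$$

where $V_{t,\sigma}=t$ for a value function $t$. Then $\hat U(\hat\imath)=U(i)$. Also $\max(\hat s-\hat t)\le d(s,t)$, with equality because of the states $\delta_j$.

The map $t\mapsto\hat t$ respects $g$ by (B.3), and it respects $V_{Q,\pi}$ by definition. It respects $V_Q$ because a greedy policy for $Q$ minimizes $[w,V_{Q,\sigma}]$. Finally,

$$\widehat{HU}(w,\sigma)=\max_i\ \max_{j\in N(i,\sigma(i))}[w_i+c(i,\sigma(i),j)+\gamma U(j)]=b+\gamma\,[w',U]$$

for a number $b$ and a weight $w'$ that do not depend on $U$. The vector of $w'$ is a convex combination of the vectors of the new states. Use its coefficients as the transition probabilities of $(w,\sigma)$, and $b$ as the cost. By induction, every term $t$ evaluates to $\hat t$, so the table is realized.

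*Part (b).* If $g$ is a constant or a shift, every $g$-term can be replaced by a new variable and a hypothesis. Corollary 1 then applies.

Conversely, suppose that the two classes satisfy the same $g$-laws. By (a), $g$ is max-affine. Assume that it has at least two finite coefficients, and let $c_l$ with $l\ge1$ be one of them. Put $b=c_0$ if $c_0$ is finite, and $b=0$ otherwise. Substitute $U+b-c_l$ in position $l$, the constant $b-c_j$ in every other position with finite $c_j$, and $0$ in the remaining positions. The resulting term $G$ equals $b+\max\{U,0\}$.

In minimax-based tasks, $H$ commutes with pointwise maxima. They therefore satisfy the $g$-law

$$HU\le H0\ \Longrightarrow\ HG\le H0+\gamma b.$$

This law fails for $U=(1,-1)$ in an expectation-based task with two states and uniform transitions. Hence $g$ has exactly one finite coefficient. ■

**Proof of Theorem 6:** (a) Write $d(U,W)=\sup(U-W)$. From $V_{k+1}\ge T^\ell V_k$ and the triangle inequality,

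$$d(V^*,V_{k+1})\le\gamma^\ell d(V^*,V_k),\qquad d(V_{k+1},V^*)\le d(V_{k+1},T^hV_k)+\gamma^hd(V_k,V^*).$$

It therefore suffices to show that $\limsup_k d(V_{k+1},T^hV_k)\le0$.

Let $\ell=1$, and put $a_k=d(V_k,T^{h-1}V_k)$. Since $V_{k+1}\ge TV_k$, we have $T^{h-1}V_{k+1}\ge T^hV_k$. Hence

$$a_{k+1}\le d(V_{k+1},T^hV_k)=d(T^{\pi_k}V_k,\,T^{\pi_k}T^{h-1}V_k)\le\gamma a_k,$$

and so $d(V_{k+1},T^hV_k)\le\gamma^{k+1}a_0$.

Let $h=1$, and put $b_k=d(TV_k,V_k)=d(T^{\pi_k}V_k,V_k)$. Then $b_{k+1}\le d(T^{\pi_k}V_{k+1},V_{k+1})\le\gamma^\ell b_k$. The triangle inequality gives $d(V_{k+1},TV_k)\le\sum_{j=1}^{\ell-1}\gamma^jb_k$, which proves the claim.

(b) Put $c=1-\gamma^\ell$. The hypothesis gives $0<c\le\gamma^h/3<1/3$ and $\gamma^\ell>2/3$. We construct a minimax-based task, with the index $k$ taken modulo 2. It has a free absorbing state $o$ and states $x_k$, $z_k$, and $y_{k,1},\dots,y_{k,h-1}$. The backups are as follows.

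| State | Action | Backup of $V$ |
|---|---|---|
| $y_{k,1}$ | (only one) | $\gamma\max\{V(o),\,V(x_k)-2/3\}$ |
| $y_{k,j}$, $j\ge2$ | (only one) | $\gamma V(y_{k,j-1})$ |
| $x_{k+1}$ | free | $\gamma V(y_{k,h-1})$ |
| $x_{k+1}$ | pay | $c+\gamma V(z_k)$ |
| $z_k$ | reset | $\gamma V(o)$ |
| $z_k$ | copy | $\gamma\max\{V(x_k),V(z_k)\}$ |

Since $T0=0$, we have $V^*=0$. Let $\pi_k$ choose *free* at $x_k$, *pay* at $x_{k+1}$, *copy* at $z_k$, and *reset* at $z_{k+1}$. Both policies have loss at least $c$.

Let $\Omega_k$ be the set of all $V\ge0$ that are at most $2/3$ on the $y$-states and satisfy

$$V(o)=V(z_k)=V(y_{k+1,1})=0,\qquad V(x_k)=1,\qquad V(x_{k+1})\le2/3.$$

The sets $\Omega_0$ and $\Omega_1$ are nonempty, closed and disjoint. Fix $V\in\Omega_k$.

*The policy $\pi_k$ is greedy for $U=T^{h-1}V$.* We have $U\ge0$ and $U(o)=0$, so all backups of $U$ are nonnegative. Since $h\ge2$, the action *reset* gives $U(z_0)=U(z_1)=0$. Following the $y$-states gives

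$$U(y_{k,h-1})=\gamma^{h-1}/3,\qquad U(y_{k+1,h-1})=0,\qquad U(x_k)\le\gamma^{h-1}V(y_{k+1,1})=0.$$

So the actions of $\pi_k$ at $x_k$, $z_k$ and $z_{k+1}$ have backup $0$ and are greedy. At $x_{k+1}$, the action *pay* has backup $c$, and *free* has backup $\gamma^h/3\ge c$.

*The function $(T^{\pi_k})^\ell V$ lies in $\Omega_{k+1}$.* Put $W_j=(T^{\pi_k})^jV$. These functions are nonnegative and vanish at $o$. For $1\le j\le\ell$, induction shows that $W_j\le2/3$ on the $y$-states and at $x_k$, and that

$$W_j(z_k)=\gamma^j,\qquad W_j(z_{k+1})=0,\qquad W_j(x_{k+1})\le c+1\le4/3.$$

The step for $y_{0,1}$ and $y_{1,1}$ uses that the previous values at both $x$-states are at most $4/3$. The step for $z_k$ uses $\gamma^{j-1}>2/3$. Since $\ell\ge2$, the statement applies to $j=\ell-1$, and we obtain

$$W_\ell(x_{k+1})=c+\gamma\cdot\gamma^{\ell-1}=1,\qquad W_\ell(y_{k,1})=0.$$

Hence $W_\ell\in\Omega_{k+1}$.

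The contraction $(T^{\pi_1})^\ell(T^{\pi_0})^\ell$ thus maps $\Omega_0$ into itself and has a fixed point $V_0$ there. Together with $V_1=(T^{\pi_0})^\ell V_0\in\Omega_1$, it yields a sequence of period two that satisfies (2).

The equations (2) for $k$ modulo 2, the relation $V_0\ne V_1$, and the inequalities $d(V^{\pi_k},V^*)\ge c$ are conditions on a single table. By Theorem 1, this table is realized in a finite $\rho$-based task for every criterion $\rho$. ■

## Notes

1. Heger (1996) assumes nonnegative costs. This makes no difference for laws whose condition involves neither the zero function nor values at individual states. Adding $\kappa$ to all costs and $\kappa/(1-\gamma)$ to all function variables shifts every term not built from $0$ by $\kappa/(1-\gamma)$, and so preserves the distances among these terms.
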